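\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{\Large Robust Contracting for Sequential Search:\\ A Proof Without Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durandard, Vaidya, and Xu characterize the limited-liability contracts that maximize a principal's worst-case profit when an agent searches over independent projects and she knows only one of them. Their proof relies on Weitzman's index theorem. This note proves the full characterization without solving the agent's search problem. Both directions come from one identity: when the known project just breaks even for the agent, its cost can be replaced by the wage it generates. The proof also allows the unknown projects to be correlated with one another, provided they are jointly independent of the known one.
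\end{abstract}

%----------------------------------------%
\section{Introduction}
\label{sec:intro}

An investor who funds a search for ideas may be able to vet one idea in advance. The searcher usually has others, and he decides privately which to try and when to quit. Any contract she offers affects all of these decisions, so evaluating it appears to require solving a dynamic program for every list of ideas he might hold. How much does she really need to know about the solution?

I ask this question in the model of \citet{dvx2025}, henceforth DVX. Both parties are risk-neutral, the agent has limited liability and resolves ties in the principal's favor, and the principal knows one project, whose expected surplus $s_0$ is positive. The main theorem of DVX says that a contract maximizes her worst-case profit exactly when it has two properties. It leaves her at least $s_0$ whenever the agent is paid, and it makes the agent break even on the known project. Their proof starts from the theorem of \citet{weitzman1979}, which describes optimal search by an index for each project. They first analyze a pure debt contract to find the best guarantee, and then follow the index rule under a general contract.

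The proof below needs only one fact about optimal search, which concerns the known project. The agent is paid for a single prize, so a project can raise his pay by no more than its own wage. A project whose expected wage equals its cost is therefore worth nothing to him. He may as well search as though it did not exist, and try it at the end if he has found nothing that pays. The principal then receives at least $s_0$ when he finds something that pays, and $s_0$ on average when he does not. How he searches among the other projects never matters. The identity that makes this argument precise also gives the converse.

This removes the index theorem, the indices themselves, and the separate analysis of pure debt. No assumption is added: contracts may be non-monotone or discontinuous, prizes may be unbounded or have atoms, and costs may be zero. Section~\ref{sec:extension} shows that the same proof works in environments where the index rule fails.

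\paragraph{Related Literature}

The model and Theorem~\ref{thm:main} are due to DVX, who build on the worst-case criterion of \citet{carroll2015}. Theirs is the only earlier proof I know. I keep three of its ideas: bounding the guarantee by the known surplus, distinguishing whether the known project is sampled, and testing a contract against a free, riskless project. Contracting with a searching agent whose projects are all known is studied by \citet{ezra2024} and \citet{hoefer2025}.

The index theorem has several proofs. These use an interchange argument \citep{weitzman1979}, the Gittins index \citep{olszewski2015}, a static upper bound \citep{kww2016,armstrong2017}, or a comparison of regrets \citep{choi2026}. The closest to this note is \citet{kww2016}, who draw on the prevailing charge of \citet{weber1992}. Identity~\eqref{eq:charge} below is the first equality in the proof of their Lemma~1, with a strike price of zero. To reach the index theorem, they define an index for every project, make this substitution for each, bound the searcher's payoff, and check that the index rule attains the bound. My contribution is to show that one substitution, for the known project alone, suffices for the contracting problem when combined with a standard imitation argument.

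%----------------------------------------%
\section{Model}
\label{sec:model}

An agent (``he'') holds finitely many projects $\A=\{a_0,\dots,a_n\}$, where $n\geq0$. Sampling project $a_i=(F_i,c_i)$ costs him $c_i\geq0$ and reveals a prize $y_i\geq0$, whose distribution $F_i$ has finite mean. Prizes are independent. The principal (``she'') knows only that $\A$ contains $\A_0=\{a_0\}$. The known project has positive surplus:
\[
s_0:=\E[y_0]-c_0>0 .
\]
Play proceeds in three steps.
\begin{enumerate}
\item The principal offers a contract, which is any measurable function $w:\mathbb{R}_+\to\mathbb{R}_+$.
\item The agent samples projects one by one, each at most once. When he stops, he presents a prize $y$, which is either zero or a prize he has sampled.
\item She receives $y-w(y)$. He receives $w(y)$ less his sampling costs.
\end{enumerate}

A strategy $\sigma$ specifies each of the agent's decisions as a measurable function of what he has seen. Write $U(\sigma)$ for his expected payoff and $\Sigma(w,\A)$ for the set of strategies that maximize it. He makes a bounded number of decisions, each among finitely many options, so backward induction yields an optimal strategy.\footnote{If some $w(y_i)$ has infinite mean, then sampling $a_i$ and presenting $y_i$ is trivially optimal. A strategy with $U(\sigma)=+\infty$ gives the principal $-\infty$.} He resolves ties in her favor, and she evaluates contracts by the worst case:
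\[
V_P(w\mid\A):=\sup_{\sigma\in\Sigma(w,\A)}\E_\sigma[y-w(y)],
\qquad
V_P(w):=\inf_{\A\supseteq\A_0}V_P(w\mid\A).
\]
A contract is \emph{robustly optimal} if it attains $V_P:=\sup_w V_P(w)$.

%----------------------------------------%
\section{Optimal Contracts}
\label{sec:optimal}

\subsection{Agent's Response to a Contract}

Suppose the known project breaks even for the agent, so that $\E[w(y_0)]=c_0$. Given any strategy $\sigma$, let $I$ be the indicator that he samples $a_0$, and let $C$ be what he spends on the other projects. He cannot see $y_0$ before sampling it. Hence $I$ is a function of $(y_1,\dots,y_n)$ and is independent of $y_0$. It follows that $\E_\sigma[Ic_0]=\E_\sigma[Iw(y_0)]$, and so
\begin{equation}
\label{eq:charge}
U(\sigma)=\E_\sigma\bigl[\,w(y)-I\,w(y_0)-C\,\bigr].
\end{equation}
In effect, whatever wage the known project offers is charged back to him. This is why he is willing to keep it as a last resort.

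\begin{lemma}
\label{lem:last}
Suppose that $\E[w(y_0)]=c_0$ and that $w(x)\leq x$ for all $x$. Let $\tau$ be an optimal strategy for $\A\setminus\{a_0\}$. Let $\sigma^*$ follow $\tau$, except that whenever $\tau$ would present a prize with zero wage, $\sigma^*$ samples $a_0$ and presents $y_0$. Then $\sigma^*$ is optimal for $\A$.
\end{lemma}

\begin{proof}
Under $\sigma^*$, the quantity $w(y)-Iw(y_0)$ equals the wage that $\tau$ earns (both are zero when $I=1$), and $C$ is the cost that $\tau$ pays. So $U(\sigma^*)=U(\tau)$ by \eqref{eq:charge}.

Now let $\sigma$ be any strategy for $\A$. Let $M$ be the highest wage it finds in projects other than $a_0$, with $M=0$ if it samples none. Wages are nonnegative and $w(0)=0$, so $w(y)\leq M+Iw(y_0)$. By \eqref{eq:charge},
\[
U(\sigma)\leq\E_\sigma[M-C].
\]
For any fixed $t$, an agent without $a_0$ can follow $\sigma$, pretending at no cost that $a_0$ yields $t$, and then present his best-paid real prize. By independence he earns $\E_\sigma[M-C\mid y_0=t]$, which is therefore at most $U(\tau)$. Averaging over $t$ gives $U(\sigma)\leq U(\tau)=U(\sigma^*)$.
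\end{proof}

\subsection{Characterization of Optimal Contracts}

The principal's guarantee is limited by the case in which the agent has nothing but $a_0$.

\begin{observation}
\label{obs:ub}
Every contract has $V_P(w)\leq s_0$. If $V_P(w)=s_0$, then $w(0)=0$ and $\E[w(y_0)]=c_0$.
\end{observation}

\begin{proof}
Take $\A=\A_0$ and let $u$ be the agent's optimal payoff. He can stop at once, so $u\geq w(0)\geq0$. Total surplus is zero if he does not sample and at most $s_0$ if he does. Thus $V_P(w)\leq V_P(w\mid\A_0)\leq s_0-u\leq s_0$.

If $V_P(w)=s_0$, then $u=w(0)=0$, and some optimal strategy samples $a_0$ because $s_0>0$. Since $w(0)=0$, his best payoff from sampling is $\E[w(y_0)]-c_0$. This must equal $u=0$.
\end{proof}

\begin{theorem}[Durandard, Vaidya, and Xu]
\label{thm:main}
The optimal guarantee is $V_P=s_0$. The robustly optimal contracts are exactly those with both of the following properties.
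\begin{enumerate}
\item \textbf{Minimum Debt Level (MDL):} \ $w(x)\leq[x-s_0]^+$ for all $x\geq0$.
\item \textbf{Full Surplus Extraction (FSE):} \ $\E[w(y_0)]=c_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that MDL says precisely that $x-w(x)\geq s_0$ whenever $w(x)>0$.

\medskip
\noindent\underline{\textbf{Part 1: Sufficiency.}}\quad
Let $w$ satisfy MDL and FSE, fix any $\A\supseteq\A_0$, and take the optimal strategy $\sigma^*$ of Lemma~\ref{lem:last}. If $I=0$, then $w(y)>0$, so $y-w(y)\geq s_0$. If $I=1$, then $y=y_0$. Since $I$ is independent of $y_0$,
\[
\E_{\sigma^*}[y-w(y)]\;\geq\;\Pr(I=0)\,s_0+\Pr(I=1)\,\E[y_0-w(y_0)]\;=\;s_0 .
\]
Thus $V_P(w)\geq s_0$, and $w$ is robustly optimal by Observation~\ref{obs:ub}.

Such a contract exists. Indeed, $\E\bigl[[y_0-s_0]^+\bigr]\geq\E[y_0]-s_0=c_0$, so $w(x)=\alpha[x-s_0]^+$ satisfies both conditions for some $\alpha\in[0,1]$. Hence $V_P=s_0$.

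\medskip
\noindent\underline{\textbf{Part 2: Necessity.}}\quad
Let $V_P(w)=s_0$. Observation~\ref{obs:ub} gives FSE and $w(0)=0$. Fix $x$ with $w(x)>0$, and let $\A$ consist of $a_0$ and a free project whose prize is always $x$. Then $C=0$. The quantity $w(y)-Iw(y_0)$ is at most $w(x)$ when $y=x$. Otherwise it is at most zero, because $y$ is then zero or the sampled prize $y_0$. By \eqref{eq:charge}, every strategy satisfies
\[
U(\sigma)\leq w(x)\Pr(y=x).
\]
The agent can secure $w(x)$ from the free project, so every optimal strategy presents $x$ with probability one. Therefore $x-w(x)=V_P(w\mid\A)\geq s_0$, which is MDL.
\end{proof}

The optimality of pure debt, which DVX establish first, is now a special case. Let the debt level $r_0$ be such that $w_0(x)=[x-r_0]^+$ satisfies FSE. Then $c_0=\E[w_0(y_0)]\geq\E[y_0]-r_0$. Hence $r_0\geq s_0$, and MDL holds as well.

\subsection{Discussion of Assumptions}

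\paragraph{Strategies.}
DVX let the agent's sampling and stopping decisions depend only on the set of projects sampled and the best wage found so far. The proof also covers this convention. With independent prizes, these two variables are the state in the backward induction, so $\tau$ can be chosen to have this form and to present a best-paid prize. The same is then true of $\sigma^*$. The deviations used in Observation~\ref{obs:ub} and Part~2 sample at most one fixed project, so they remain available.

\paragraph{Independence.}
The independence of $y_0$ from the other prizes cannot be dropped. Let $y_0$ equal $2$ or $4$ with equal probability and let $c_0=1/2$, so that $s_0=5/2$. MDL and FSE force $w=0$ on $[0,5/2]$ and $w(4)=1$. Add a free project whose prize is $1$ if $y_0=4$ and $0$ otherwise. The agent samples it first and goes on to $a_0$ exactly when $y_0=4$. The principal earns $3/2<s_0$. If such projects are admitted, no contract guarantees $s_0$.

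%----------------------------------------%
\section{Extension: Interdependent Unknown Projects}
\label{sec:extension}

Independence \emph{among} the unknown projects is not needed, and neither is additivity of their costs. Search with correlated prizes is studied by \citet{chawla2020}, and search with non-additive costs by \citet{berger2023}.

\begin{proposition}
\label{prop:general}
Enlarge the set of environments over which the principal takes the worst case as follows.
\begin{itemize}
\item[(a)] The nonnegative prizes $(y_1,\dots,y_n)$ may have any joint distribution with finite means, provided this vector is independent of $y_0$.
\item[(b)] Sampling a set $S\subseteq\{1,\dots,n\}$ may have any finite total cost $K(S)\geq0$, with $K(\emptyset)=0$. Sampling $a_0$ costs an additional $c_0$.
\end{itemize}
Let strategies depend on the whole history. Then Theorem~\ref{thm:main} holds unchanged.
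\end{proposition}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The index rule fails in this larger class. Take the known project of the last example and the contract $w(x)=[x-3]^+$, which satisfies MDL and FSE. Independently of $y_0$, let $(y_1,y_2)$ equal $(0,0)$ or $(1,4)$ with equal probability, with additive costs $c_1=1/8$ and $c_2=1/2$. Project $a_1$ is costly and never pays a wage, so the index rule never samples it. Without $a_1$, the agent has two independent break-even projects and earns at most zero. Yet he earns $1/8$ by sampling $a_1$ and then sampling $a_2$ only when $y_1=1$.

%----------------------------------------%
\appendix

\section{Proof of Proposition~\ref{prop:general}}
\label{app:general}

Let $C=K(S)$, where $S$ is the set of unknown projects sampled. The indicator $I$ is still a function of $(y_1,\dots,y_n)$, so it is independent of $y_0$ by (a). Together with (b), this gives \eqref{eq:charge}.

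In Lemma~\ref{lem:last}, wages are bounded by the integrable sum $\sum_i y_i$ and costs are bounded. An optimal $\tau$ therefore exists by backward induction on full histories, using the conditional distribution of the unsampled prizes. By (a), conditioning on $y_0=t$ leaves the distribution of $(y_1,\dots,y_n)$ unchanged, so the imitating agent still earns $\E_\sigma[M-C\mid y_0=t]$. The remaining steps of Lemma~\ref{lem:last} and Part~1 apply as written.

Observation~\ref{obs:ub} and Part~2 use only $a_0$ alone, or $a_0$ with one free, riskless project. These environments belong to the enlarged set, so both arguments also apply as written. \qed

%----------------------------------------%
\begin{thebibliography}{99}

\bibitem[Armstrong(2017)]{armstrong2017}
Armstrong, M. (2017). Ordered consumer search. \emph{Journal of the European Economic Association}, 15(5), 989--1024.

\bibitem[Berger et~al.(2023)]{berger2023}
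Berger, B., Ezra, T., Feldman, M., and Fusco, F. (2023). Pandora's problem with combinatorial cost. arXiv:2303.01078.

\bibitem[Carroll(2015)]{carroll2015}
Carroll, G. (2015). Robustness and linear contracts. \emph{American Economic Review}, 105(2), 536--563.

\bibitem[Chawla et~al.(2020)]{chawla2020}
Chawla, S., Gergatsouli, E., Teng, Y., Tzamos, C., and Zhang, R. (2020). Pandora's box with correlations: Learning and approximation. arXiv:1911.01632.

\bibitem[Choi(2026)]{choi2026}
Choi, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

\bibitem[Durandard, Vaidya, and Xu(2025)]{dvx2025}
Durandard, T., Vaidya, U., and Xu, B. (2025). Robust contracting for sequential search. arXiv:2504.17948.

\bibitem[Ezra et~al.(2024)]{ezra2024}
Ezra, T., Feldman, M., and Schlesinger, M. (2024). Contract design for sequential actions. arXiv:2403.09545.

\bibitem[Hoefer et~al.(2025)]{hoefer2025}
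Hoefer, M., Schecker, C., and Schewior, K. (2025). Designing exploration contracts. arXiv:2403.02317.

\bibitem[Kleinberg et~al.(2016)]{kww2016}
Kleinberg, R., Waggoner, B., and Weyl, E.~G. (2016). Descending price optimally coordinates search. arXiv:1603.07682.

\bibitem[Olszewski and Weber(2015)]{olszewski2015}
Olszewski, W., and Weber, R. (2015). A more general Pandora rule? \emph{Journal of Economic Theory}, 160, 429--437.

\bibitem[Weber(1992)]{weber1992}
Weber, R. (1992). On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2(4), 1024--1033.

\bibitem[Weitzman(1979)]{weitzman1979}
Weitzman, M.~L. (1979). Optimal search for the best alternative. \emph{Econometrica}, 47(3), 641--654.

\end{thebibliography}

\end{document}
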